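\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Random scaling exponents in cold linear Bayesian neural networks with rank-deficient targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the targets of a deep linear Bayesian neural network are rank-deficient, its hidden representations can lose rank as the temperature is lowered. Here, we determine how fast they do so, for Gaussian priors, linearly independent training inputs, and any fixed depth and widths that allow interpolation. Each nonzero eigenvalue of each hidden-layer kernel scales as a power of the temperature, but the exponents need not concentrate. Apart from deterministic zeros and ones, the exponents of all layers converge jointly to the eigenvalues of nested diagonal blocks of one uniformly random complex projection, whose size and rank follow from an integer rule. For networks without bottlenecks, we deduce when the zero-temperature scale distribution degenerates, when linear constraints among the outputs are learned exactly, and how the collapse reshapes the mean first-layer kernel.
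\end{abstract}

\begin{IEEEkeywords}
Bayesian inference, neural networks, representation learning, random matrices
\end{IEEEkeywords}

\section{Introduction}

Deep linear Bayesian neural networks ($\ell$BNNs) are among the few models in which representation learning can be analyzed at finite width \cite{aitchison,li,zvp,hanin,bassetti}. Zavatone-Veth and Pehlevan \cite{zvp} showed that an $\ell$BNN predicts like a Gaussian process averaged over a scale matrix $L$ that couples its outputs. They obtained the zero-temperature law of $L$ as the pointwise limit of its density, assuming enough regularity to exchange limit and integral.

That assumption can fail if the target matrix does not have full column rank, as is the case for centered one-hot labels. In the simplest example, with one hidden layer of width $n_1$, one output, and $p$ targets equal to zero, the limiting density $\lambda^{(n_1-p)/2-1}e^{-n_1\lambda/2}$ has infinite mass once $p\ge n_1$. The scale then collapses as the network is cooled. With many layers and many outputs, one must ask in which layers rank is lost, and at what rates.

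We make two contributions toward this question. Both concern Gaussian priors, an invertible input Gram matrix, and dimensions held fixed as the inverse temperature $\beta$ diverges.
\begin{enumerate}
\item We write each nonzero eigenvalue of each hidden kernel and partial scale matrix as $\beta^{-\theta}$, and find the joint limit law of all the exponents $\theta$. This holds at any depth, and for any widths no smaller than the rank of the targets. The nontrivial exponents are the eigenvalues of diagonal blocks of a random projection. Although the network is real, the projection is complex.
\item For networks without bottlenecks, we find the limiting rank of $L$, and give a necessary and sufficient condition for the network to learn that its outputs lie in a subspace. We also show that the collapse can partially whiten the mean first-layer kernel.
\end{enumerate}
Proofs are given in the Appendix.

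\section{Setup}

We follow the notation of \cite{zvp}. The network is $f(x)=W_d\cdots W_1x$, with $d\ge2$ and $W_\ell\in\mathbb{R}^{n_\ell\times n_{\ell-1}}$. Under the prior, the entries of $W_\ell$ are independent $\mathcal{N}(0,n_{\ell-1}^{-1})$ variables. The training data are $X\in\mathbb{R}^{p\times n_0}$ and $Y\in\mathbb{R}^{p\times n_d}$, and $G=n_0^{-1}XX^\top$ is assumed to be invertible. The likelihood is proportional to $\exp(-\beta\|F-Y\|^2/2)$, where $F=XW_1^\top\cdots W_d^\top$. We put
\begin{equation}
r=\rank Y,\qquad (\nu_0,\ldots,\nu_d)=(p,n_1,\ldots,n_d),
\end{equation}
and assume that $\nu_\ell\ge r$ for all $\ell$, so that interpolation is possible. Bottlenecks are allowed unless we say otherwise.

For $1\le\ell\le d-1$, the hidden kernels and partial scale matrices are
\begin{align}
K_\ell&=n_\ell^{-1}XW_1^\top\cdots W_\ell^\top W_\ell\cdots W_1X^\top,\\
L_\ell&=W_d\cdots W_{\ell+1}W_{\ell+1}^\top\cdots W_d^\top .
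\end{align}
Their ranks are almost surely $\min_{j\le\ell}\nu_j$ and $m_\ell\equiv\min_{j\ge\ell}\nu_j$. The objects studied in \cite{zvp} are $K=K_1$ and $L=L_1$, and we write $\rho$ for the posterior law of $L$.

The \emph{exponent} of a nonzero eigenvalue $\lambda$ is $-\log\lambda/\log\beta$. We say that $\lambda$ is \emph{of order} $\beta^{-\theta}$ if $\log(\beta^\theta\lambda)$ is tight under the posterior as $\beta\to\infty$. For a matrix $\Pi$, the principal block indexed by a set $S$ is $\Pi[S]$.

\section{Random exponents in deep $\ell$BNNs}

\subsection{Narrow layers and segments}

The limit depends on the data only through $p$ and $r$. Let $h$ be the largest integer such that
\begin{equation}\label{eq:h}
\sum_{\ell=0}^d(h-\nu_\ell)_+\le h-r,
\end{equation}
and define
\begin{equation}
\delta_\ell=(h-\nu_\ell)_+,\qquad a=h-r-\sum_{\ell=0}^d\delta_\ell .
\end{equation}
We call layer $\ell$ \emph{narrow} if $\nu_\ell\le h$, and list the narrow layers as $\ell_0<\cdots<\ell_k$. Maximality of $h$ gives $0\le a<k$.

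The narrow layers delimit $k$ segments $[\ell_{j-1},\ell_j]$, indexed by $j\in\{1,\ldots,k\}$. The segments lying before and after layer $\ell$ are
\begin{equation}
S_\ell^-=\{j:\ell_j\le\ell\},\qquad S_\ell^+=\{j:\ell_{j-1}\ge\ell\}.
\end{equation}
Finally, let
\begin{equation}
b_\ell^-=\sum_{j\le\ell}\delta_j-\max_{j\le\ell}\delta_j,\qquad
b_\ell^+=\sum_{j\ge\ell}\delta_j-\max_{j\ge\ell}\delta_j .
\end{equation}

\subsection{The limit law}

\begin{theorem}\label{thm}
Let $\Pi$ be the orthogonal projection onto a uniformly random $a$-dimensional subspace of $\mathbb{C}^k$. As $\beta\to\infty$, the exponents of all the matrices $K_\ell$ and $L_\ell$ converge jointly in posterior distribution, with the following limits.
\begin{itemize}
\item For $K_\ell$: the nonzero eigenvalues of $\Pi[S_\ell^-]$, together with $b_\ell^-$ ones, and zeros for the rest.
\item For $L_\ell$: the nonzero eigenvalues of $\Pi[S_\ell^+]$, together with $b_\ell^+$ ones, and zeros for the rest.
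\end{itemize}
Eigenvalues with limiting exponent $0$ or $1$ are of order $1$ or $\beta^{-1}$, respectively. The same conclusions hold if $Y$ is replaced by $Y+\beta^{-1/2}\Xi$ for a fixed matrix $\Xi$, with $r$ still equal to $\rank Y$.
\end{theorem}

Random exponents thus occur exactly when $a\ge1$. With $s=|S_\ell^-|$, the kernel $K_\ell$ has $\min(a,k-a,s,k-s)$ exponents strictly between $0$ and $1$. They form a complex Jacobi ensemble \cite{collins}, with density proportional to
\begin{equation}\label{eq:jacobi}
\prod_{i<j}(\theta_i-\theta_j)^2\prod_i\theta_i^{|a-s|}(1-\theta_i)^{|k-a-s|}.
\end{equation}
At a narrow layer, the two blocks of $\Pi$ are complementary. Each such exponent $\theta$ of $K_\ell$ is then paired with an exponent $1-\theta$ of $L_\ell$.

\subsection{The origin of the projection}

The proof counts, for each threshold $\tau$, the eigenvalues of $L_\ell$ that exceed $\tau$. To leading order, the negative log-posterior is an integral over $\log\tau$ of a cost that depends only on these counts. For $\beta^{-1}<\tau<1$, the cost is minimized by $\binom{k}{a}$ different patterns of counts, which correspond to the choices of $a$ segments that each remove one additional direction. The network can pass from one optimal pattern to another as $\tau$ varies, at no extra cost.

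The resulting exponents fill a Gelfand--Tsetlin polytope of dimension $a(k-a)$, and we show that they fill it uniformly. The uniform law on this polytope is also the law of the block spectra of a complex projection. This is why the repulsion in \eqref{eq:jacobi} is quadratic, and not linear as for real Wishart eigenvalues.

The proof also gives, for some $C>0$,
\begin{equation}\label{eq:evidence}
\E_{\mathrm{prior}}\,e^{-\beta\|F-Y\|^2/2}\sim C\beta^{-\kappa}(\log\beta)^{a(k-a)},
\end{equation}
where $2\kappa=r(p+n_d-r)+Q_*$ and
\begin{equation}\label{eq:Qstar}
2Q_*=(k-a)h^2+a(h+1)^2+r^2-\sum_{j=0}^k\nu_{\ell_j}^2 .
\end{equation}
The two powers in \eqref{eq:evidence} are known \cite{aoyagi}. Theorem~\ref{thm} identifies the power of the logarithm as the number of independent random exponents.

\section{Predictions and first-layer kernels}\label{sec:cor}

In this section we assume, as in \cite{zvp}, that every hidden width is at least $n_d$, and we take $\Xi=0$. Let $\lambda_1\ge\cdots\ge\lambda_{n_d}$ be the eigenvalues of $L$, and let $r_*=r+(h-p)_+$.

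\begin{corollary}\label{cor:scale}
Exactly $r_*$ eigenvalues of $L$ are of order one. If $p\le h$ and $a\ge1$, the exponent of the next eigenvalue has a $\mathrm{Beta}(k-a,a)$ limit. All other eigenvalues are of order $\beta^{-1}$. Moreover:
\begin{enumerate}
\item $r_*<n_d$ if and only if $r<n_d$ and some hidden width is less than $p+n_d-r$.
\item Let $v\ne0$ satisfy $Yv=0$, and let $\hat x$ lie outside the span of the training inputs. Then $v^\top f(\hat x)\to0$ in posterior probability if and only if
\begin{equation}\label{eq:learn}
n_d-r\le\sum_{\ell=1}^{d-1}(p+1-n_\ell)_+ .
\end{equation}
\end{enumerate}
\end{corollary}

The first criterion says when the mass of $\rho$ escapes to singular matrices, so that its limit cannot be read off from the limiting density. Under the second, the network becomes certain that a linear relation seen in its training targets also holds along unseen input directions. A single-layer network never does so. If all hidden widths equal $p$, each hidden layer accounts for one such relation.

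We next consider the posterior mean kernel $\langle K\rangle$ on the directions orthogonal to the targets. Let the columns of $N$ be an orthonormal basis of $\ker Y^\top$, and put $G_N=N^\top GN$. The variables $\beta\lambda_j$ converge jointly in law to limits $\xi_j\in(0,\infty]$, which are finite exactly for the eigenvalues of order $\beta^{-1}$.

\begin{corollary}\label{cor:kernel}
As $\beta\to\infty$,
\begin{equation}\label{eq:kernel}
N^\top\langle K\rangle N\to G_N-\frac{1}{n_1}\sum_{j=1}^{n_d}\E\,G_N(G_N+\xi_j^{-1}I)^{-1}G_N .
\end{equation}
If $r<n_d$ and $p$ exceeds some hidden width, at least one $\xi_j$ is finite.
\end{corollary}

If every $\xi_j$ is infinite, the limit is $(1-n_d/n_1)G_N$, in agreement with \cite{zvp}. Otherwise, an eigenvalue $g$ of $G_N$ is multiplied by
\begin{equation}
1-\frac1{n_1}\sum_{j=1}^{n_d}\E\,\frac{g}{g+\xi_j^{-1}},
\end{equation}
which is strictly decreasing in $g$. The collapsed outputs therefore suppress the dominant task-irrelevant directions most strongly, even at zero temperature.

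\section{Behavior of particular architectures}

\subsection{$p=n_0=\cdots=n_d=n$}

Write $n-r=bd+a$ with $0\le a<d$. Then $h=n+b$, every layer is narrow, and $k=d$. In this case we can also describe the individual weight matrices.

\begin{corollary}\label{cor:square}
Each $W_\ell W_\ell^\top$ has $b$ eigenvalues of order $\beta^{-1}$. If $a\ge1$, it has one further small eigenvalue, and the exponents of these converge jointly to $(\Pi_{11},\ldots,\Pi_{dd})$. All other eigenvalues are of order one.
\end{corollary}

The layers share the rank deficit equally as far as integer division allows, and divide the remainder at random. For example, if $d=4$ and $n-r=2$, the middle kernel has two small eigenvalues, whose exponents have limiting density proportional to $(\theta_1-\theta_2)^2$ on $[0,1]^2$.

\subsection{$n_1=\cdots=n_{d-1}=n\ge n_d$ and $p$ large}

Write $n_d-r=b(d-1)+a$ with $0\le a<d-1$, and suppose that $p>n+b$. Then $h=n+b$, the narrow layers are $1,\ldots,d$, and $k=d-1$. The nonzero limiting exponents of $K_\ell$ are $(\ell-1)b$ ones and the nonzero eigenvalues of the leading block of $\Pi$ of size $\ell-1$.

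For centered one-hot labels in which every class occurs, $n_d-r=1$. If $d\ge3$ and $p>n$, then $\Pi$ has rank one, so its diagonal is uniform on the simplex. Each of $K_2,\ldots,K_{d-1}$ has one small eigenvalue, and the exponents converge to the order statistics of $d-2$ independent uniform variables on $[0,1]$.

\section{Discussion and conclusions}

We have found the rates at which a cold $\ell$BNN loses rank, and have shown that they can remain random in the limit. Earlier exact treatments of finite $\ell$BNNs give the posterior for scalar outputs \cite{hanin}, or mixture representations for multiple outputs \cite{zvp,bassetti}.

The closest results come from singular learning theory \cite{watanabe}. The powers in \eqref{eq:evidence} were computed by Aoyagi and Watanabe for two layers \cite{aw}, and by Aoyagi at any depth \cite{aoyagi}. Lehalleur and Rim\'anyi \cite{lr} identified $2\kappa$ with the codimension of the set of interpolating weights, and counted its largest components through a quadratic integer program. Our Lemma~\ref{lem:ip} is a version of their program. For zero targets and whitened inputs, Tian \cite{tian} recently obtained the evidence including its leading constant, which he makes explicit for complex weights and, in some cases, for real ones. A Grassmannian already appears in that work. We therefore claim no priority for \eqref{eq:evidence}, or for the combinatorics of $h$, $k$, and $a$. To our knowledge, the joint law of the spectral exponents is new.

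Two other ideas have precedents. Degenerating volume forms in complex geometry are known to have piecewise Lebesgue limits in logarithmic coordinates \cite{bj}. Two-sided estimates of the Haar average in Lemma~\ref{lem:bound} are given in \cite{gs}, though the upper bound we need has a short direct proof.

Our results hold at fixed dimensions, and we give no rate of convergence. Since an exponent is resolved only to about $1/\log\beta$, we expect the limit to be approached slowly. Joint limits of width, depth, and temperature remain open, as does the extension to non-Gaussian priors.

\appendix

\subsection{A model that is closed under transposition}

Let $Z_\ell\in\mathbb{R}^{\nu_\ell\times\nu_{\ell-1}}$ be independent standard Gaussian matrices, and let $P=Z_d\cdots Z_1$. The matrix $W_1X^\top G^{-1/2}$ is standard Gaussian. After whitening and rescaling by constants, the posterior is therefore the law of the $Z_\ell$ given
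\begin{equation}\label{eq:model}
P+\beta^{-1/2}\zeta=\bar Y .
\end{equation}
Here $\bar Y$ is a fixed matrix of rank $r$, and $\zeta$ is an independent Gaussian matrix. We allow $\zeta$ any mean and any nonsingular covariance. This accounts for $\Xi$, and makes the class of models invariant under transposition.

Up to bounded factors, the eigenvalues of $L_\ell$ and $K_\ell$ are the squared singular values of $Z_d\cdots Z_{\ell+1}$ and $Z_\ell\cdots Z_1$. Until the proofs of the corollaries we use this normalization. Positive constants $c$ and $C$ may change from line to line, but do not depend on $\beta$ or on the eigenvalues.

\subsection{Averages over the orthogonal group}

For a Haar-distributed $O\in\mathrm{O}(m)$ and nonnegative vectors $y,z$, define
\begin{equation}
\Psi_m(y,z)=\E\exp\Big(-\frac12\sum_{i,j}y_iz_jO_{ij}^2\Big).
\end{equation}
Vectors with fewer than $m$ entries are padded with zeros. This function is symmetric in each vector and nonincreasing in each entry.

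\begin{lemma}\label{lem:bound}
If $y$ is nonincreasing and $z$ is nondecreasing, then
\begin{equation}
\Psi_m(y,z)\le Ce^{-\frac14\sum_iy_iz_i}\prod_{i,j}\max(1,y_iz_j)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal{H}=\sum y_iz_jO_{ij}^2$. Since $(O_{ij}^2)$ is doubly stochastic, the rearrangement inequality gives $\mathcal{H}\ge\sum y_iz_i$. It remains to bound $\E e^{-\mathcal{H}/4}$.

Write a standard Gaussian matrix as $Z=TO$, with $T$ lower triangular and independent of $O$. If $\|T\|\le1$, then $Z_{ij}^2\le\sum_{i'\le i}O_{i'j}^2$. As $y$ is nonincreasing, this implies $\sum y_iz_jZ_{ij}^2\le m\mathcal{H}$. Hence
\[
\mathbb{P}(\|T\|\le1)\,\E e^{-\mathcal{H}/4}\le\prod_{i,j}\Big(1+\frac{y_iz_j}{2m}\Big)^{-1/2}.\qedhere
\]
\end{proof}

For $q\le q'$, partition $O$ after $q$ rows and $q'$ columns:
\begin{equation}\label{eq:block}
O=\begin{bmatrix}(I-EE^\top)^{1/2}V_1&E\\ *&V_2(I-E^\top E)^{1/2}\end{bmatrix}.
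\end{equation}
Here $V_1$ has orthonormal rows and $V_2$ has orthonormal columns. Rotating the first $q'$ columns or the last $m-q$ rows of $O$ shows that $V_1$ and $V_2$ are uniform, and that $E,V_1,V_2$ are independent. The density of $E$ is proportional to $\det(I-EE^\top)^{(q'-q-1)/2}$ on the unit ball of the operator norm \cite{eaton}. In particular, it is continuous and positive near zero.

\begin{lemma}\label{lem:split}
Let $y_i=\eta_i\beta^{-s_i}$ and $z_j=\eta_j'\beta^{t_j}$, where $\eta_i,\eta_j'>0$ and $s,t$ are nondecreasing with $s_i\ge t_i$. The values $s_i=\infty$ and $t_j=-\infty$ are allowed. As $\beta\to\infty$,
\begin{equation}
\Psi_m(y,z)\prod_{s_i<t_j}(y_iz_j)^{1/2}
\end{equation}
converges to a positive continuous function of $(\eta,\eta')$. This function depends on $(s,t)$ only through the relative order of their entries.
\end{lemma}

\begin{proof}
We induct on the number of distinct finite entries of $(s,t)$. If there are none, $\Psi_m=1$. Otherwise let $v$ be the smallest, and use \eqref{eq:block} with $q=\#\{s_i\le v\}$ and $q'=\#\{t_j\le v\}\ge q$. Split $y=(y',y'')$ and $z=(z',z'')$ accordingly.

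The block $*$ contributes $o(1)$ to $\mathcal{H}$, uniformly in $O$. For any $\epsilon>0$, the event $\|E\|_{\mathrm{op}}^2>\epsilon$ contributes less than every power of $\beta^{-1}$ to $\Psi_m$. Off this event, the ordered eigenvalues of $(I-EE^\top)^{1/2}\diag(y')(I-EE^\top)^{1/2}$ lie between those of $(1-\epsilon)\diag(y')$ and $\diag(y')$, and likewise for $z''$. The average over $V_1$ and $V_2$ therefore lies between
\begin{gather*}
\Psi_{q'}(y',z')\,\Psi_{m-q}(y'',z'')\quad\text{and}\\
\Psi_{q'}((1-\epsilon)y',z')\,\Psi_{m-q}(y'',(1-\epsilon)z'').
\end{gather*}
The first factors do not depend on $\beta$. The induction hypothesis applies to the second factors, with $q'-q$ zeros placed before $z''$. The remaining average over $E$ is asymptotic to $c\prod_{i\le q,\,j>q'}(y_iz_j)^{-1/2}$, with $c$ depending only on $m,q,q'$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\subsection{The optimal rank patterns}

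\begin{lemma}\label{lem:ip}
Among integers $r=R_0\le\cdots\le R_d=\nu_d$ with $R_\ell\le\nu_\ell$, the cost
\begin{equation}\label{eq:Q}
Q(R)=\sum_{\ell=0}^{d-1}(R_{\ell+1}-R_\ell)(\nu_\ell-R_\ell)
\end{equation}
has minimum $Q_*$. The minimizers are
\begin{equation}\label{eq:RI}
R_\ell^{\mathcal I}=m_\ell-b_\ell^+-|\mathcal I\cap S_\ell^+|,
\end{equation}
where $\mathcal I$ ranges over the $a$-element subsets of $\{1,\ldots,k\}$.
\end{lemma}

\begin{proof}
Put $c_\ell=\nu_\ell+R_{\ell+1}-R_\ell$. Then $\sum_{\ell<d}c_\ell$ is fixed, and
\[
2Q=\sum_{\ell<d}c_\ell^2-\sum_{\ell\le d}\nu_\ell^2+r^2 .
\]
So we must minimize $\sum\phi(c_\ell)$, where $\phi(c)=(c-h)(c-h-1)$. On the integers, $\phi_+(c)=\phi(c)\mathbf{1}_{c>h}$ is convex and $\phi\ge\phi_+$, with equality exactly for $c\ge h$.

The pairs $(R_\ell,c_\ell)$ and $(\nu_\ell,R_{\ell+1})$ have the same sum, and $R_\ell\le\min(\nu_\ell,R_{\ell+1})$. Convexity gives
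\[
\phi_+(c_\ell)+\phi_+(R_\ell)\ge\phi_+(\nu_\ell)+\phi_+(R_{\ell+1}),
\]
with equality if and only if $c_\ell=\max(\nu_\ell,R_{\ell+1})$ or $c_\ell\le h+1$. Summing and using $r\le h$, we get $\sum\phi(c_\ell)\ge\sum_{\ell\le d}\phi_+(\nu_\ell)$. Equality holds exactly when $c_\ell=\max(\nu_\ell,R_{\ell+1})$ whenever this maximum exceeds $h$, and $c_\ell\in\{h,h+1\}$ otherwise.

Descending from $\ell=d$, these conditions force $R_\ell=m_\ell$ for $\ell\ge\ell_k$. Below $\ell_k$ we have $R_{\ell+1}\le h$. Thus $R_\ell=R_{\ell+1}$ if $\ell$ is not narrow, while $R_{\ell+1}-R_\ell=\delta_\ell+\mathbf{1}_{j\in\mathcal I}$ for $\ell=\ell_{j-1}$ and some set $\mathcal I$. The condition $R_0=r$ becomes $|\mathcal I|=a$, and every such choice is feasible. This gives \eqref{eq:RI} and \eqref{eq:Qstar}.
\end{proof}

\subsection{The posterior density, level by level}

Let $\lambda_1^\ell\ge\cdots\ge\lambda_{m_\ell}^\ell$ be the nonzero eigenvalues of $L_\ell$, with $L_d=I$. For a level $\tau>0$, let $R_\ell(\tau)=\#\{i:\lambda_i^\ell>\tau\}$, and put $R_0=r$. We take $\beta\ge e$.

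Under the prior, these spectra form a Markov chain. Fix $\ell$, and abbreviate $y=\lambda^\ell$, $z_j=1/\lambda_j^{\ell+1}$, $m=m_{\ell+1}$, and $n=\nu_\ell$. By the Jacobian of the singular value decomposition, the conditional density of $\log y$ is
\begin{equation}
c\prod_{i<j}(y_i-y_j)\prod_iy_i^{(|n-m|+1)/2}\prod_jz_j^{n/2}\,\Psi_m(y,z).
\end{equation}
We factor this as $cM_\ell J_\ell$, where
\begin{equation}
J_\ell=\Psi_m(y,z)\prod_{i<j}\Big(1-\frac{y_j}{y_i}\Big)\prod_{i,j}\max(1,y_iz_j)^{1/2}.
\end{equation}
To evaluate $M_\ell$, use $\log y_i=\int_0^\infty(\mathbf{1}_{y_i>\tau}-\mathbf{1}_{\tau<1})\,d\tau/\tau$. At level $\tau$, the powers of $y$ contribute $R_\ell(n+m-R_\ell)/2$ and the powers of $z$ contribute $-nR_{\ell+1}/2$. The maxima contribute $-R_\ell(m-R_{\ell+1})/2$, and the terms in $\mathbf{1}_{\tau<1}$ cancel. Thus
\begin{equation}\label{eq:M}
\log M_\ell=-\frac12\int_0^\infty(R_{\ell+1}-R_\ell)(\nu_\ell-R_\ell)\frac{d\tau}{\tau}.
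\end{equation}
Since $\sum_i\log_+(y_iz_i)=\int(R_\ell-R_{\ell+1})_+\,d\tau/\tau$, Lemma~\ref{lem:bound} shows that, for every $A>0$,
\begin{equation}\label{eq:J}
J_\ell\le C_A\exp\Big(-A\int_0^\infty(R_\ell-R_{\ell+1})_+\frac{d\tau}{\tau}\Big).
\end{equation}

We now turn to the likelihood. Write $L_1=U\Lambda U^\top$, with $\Lambda=\diag(\lambda_j)$ including any zero eigenvalues. Under the prior, $U$ can be taken Haar and independent of all the spectra. Put $\tilde\lambda_j=\lambda_j+\beta^{-1}$ and $\tilde\Lambda=\diag(\tilde\lambda_j)$. Rotate the outputs so that the range of $\bar Y$ is spanned by the first $r$ coordinate vectors. Given the spectra, the observation \eqref{eq:model} has density
\begin{equation}\label{eq:w}
w=\prod_j\tilde\lambda_j^{-p/2}\;\E_U\,\varphi(\tilde\Lambda^{-1/2}U^\top\bar Y).
\end{equation}
Here $\varphi$ is the density of the Gaussian matrix
\begin{equation}\label{eq:gauss}
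\tilde\Lambda^{-1/2}(\Lambda^{1/2}Z+\beta^{-1/2}U^\top\zeta),
\end{equation}
with $Z$ standard Gaussian. Its mean is uniformly bounded and its covariance lies between $cI$ and $CI$, so $\varphi(\cdot)\le Ce^{-c\|\cdot\|^2}$.

Let $\hat\lambda_j=\min(1,\max(\lambda_j,\beta^{-1}))$, and write $w=M_0J_0$ with $M_0=\prod_j\hat\lambda_j^{-(p-r)/2}$. Then
\begin{equation}
\log M_0=\frac{p-r}{2}\int_{1/\beta}^1\big[(n_d-r)-(R_1-R_0)\big]\frac{d\tau}{\tau}.
\end{equation}
Lemma~\ref{lem:bound}, applied with $r$ equal nonzero entries $y_i$ and $z_j=1/\tilde\lambda_j$, gives $J_0\le C\exp(-c\sum_{i\le r}1/\tilde\lambda_i)$. Hence \eqref{eq:J} holds for $\ell=0$, with the integral restricted to $(\beta^{-1},1)$.

The unnormalized posterior density of the logarithms of all the eigenvalues is therefore
\begin{equation}
\pi_\beta=c\,\beta^{(p-r)(n_d-r)/2}\,e^{-\frac12\int_0^\infty Q_\tau\,d\tau/\tau}\prod_{\ell=0}^{d-1}J_\ell .
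\end{equation}
Here $Q_\tau$ is \eqref{eq:Q} evaluated at $R(\tau)$, with the $\ell=0$ term omitted unless $\beta^{-1}<\tau<1$. Call a level \emph{good} in the following cases:
\begin{itemize}
\item $\tau>1$, and $R_\ell(\tau)=0$ for all $\ell\ge1$;
\item $\beta^{-1}<\tau<1$, and $R(\tau)=R^{\mathcal I}$ for some $\mathcal I$;
\item $\tau<\beta^{-1}$, and $R_\ell(\tau)=m_\ell$ for all $\ell\ge1$.
\end{itemize}
In each range, the good counts are exactly the nondecreasing ones that minimize $Q_\tau$, and the minima are $0$, $Q_*$, and $0$. Other nondecreasing counts cost at least one more. Counts that fail to be nondecreasing are penalized by \eqref{eq:J}, where we take $A$ large. If $B$ is the $d\tau/\tau$ measure of the levels that are not good, we obtain
\begin{equation}\label{eq:dom}
\pi_\beta\le C\beta^{\kappa'}e^{-B/2},\qquad 2\kappa'=(p-r)(n_d-r)-Q_* .
\end{equation}

\subsection{The limit law of the scale matrices}

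Let $\mathcal{P}$ be the set of exponent arrays for which $B=0$. Their entries lie in $[0,1]$. By \eqref{eq:RI}, for almost every $t\in(0,1)$, row $\ell$ has $b_\ell^++|\mathcal I_t\cap S_\ell^+|$ entries above $t$, for some $a$-element set $\mathcal I_t$.

For $1\le s\le k$, let $\theta^{(s)}\in[0,1]^s$ be the ordered vector with $|\mathcal I_t\cap\{k-s+1,\ldots,k\}|$ entries above $t$. These counts increase by $0$ or $1$ with $s$, which says precisely that consecutive vectors interlace. Also, $\theta^{(k)}$ consists of $a$ ones and $k-a$ zeros. The vector $\theta^{(s)}$, for $s<k$, can be read from layer $\ell_{k-s}$. Hence $\mathcal{P}$ is an affine copy of the Gelfand--Tsetlin polytope $\mathcal{G}$ with top row $\theta^{(k)}$, which has $D=a(k-a)$ free entries.

Every coordinate of $\mathcal{P}$ is identically $0$, identically $1$, or equal to a free entry. For each free entry, select one eigenvalue that carries it, and collect their exponents in $\vartheta\in\mathbb{R}^D$. Write every other eigenvalue as $e^\omega\beta^{-\theta}$, where $\theta$ is $0$, $1$, or the corresponding entry of $\vartheta$. The change of variables to $(\vartheta,\omega)$ has Jacobian $(\log\beta)^D$.

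\emph{Domination.} Treat $1$ and $\beta^{-1}$ as two extra eigenvalues, with exponents $0$ and $1$. Suppose that $\theta\le\theta'$ throughout $\mathcal{P}$ for two coordinates, and let $\lambda,\lambda'$ be the corresponding eigenvalues. Then no level with $\lambda<\tau<\lambda'$ is good. Outside $(\beta^{-1},1)$ this is immediate. Inside, the array of zeros and ones with counts $R(\tau)=R^{\mathcal I}$ would be a point of $\mathcal{P}$ with $\theta=1$ and $\theta'=0$. Therefore $B\ge\log(\lambda'/\lambda)$, and so
\begin{equation}
B\ge\max\big(\|\omega\|_\infty,\ \varepsilon(\vartheta)\log\beta\big),
\end{equation}
where $\varepsilon(\vartheta)\ge(\|\vartheta\|_\infty-1)_+$ is the largest violation of the inequalities defining $\mathcal{G}$. By \eqref{eq:dom}, $\beta^{-\kappa'}\pi_\beta$ is dominated by a fixed integrable function of $(\vartheta,\omega)$, and tends to zero for $\vartheta\notin\mathcal{G}$.

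\emph{Pointwise limit.} Fix $\vartheta$ in the interior of $\mathcal{G}$, and fix $\omega$ strictly compatible with the ordering of the eigenvalues. Adjacent layers carry equal or interlacing rows of the pattern. The relative order of their exponents, and of $0$ and $1$, is thus the same for all interior $\vartheta$.

At $\omega=0$ we have $\prod_{\ell=0}^{d-1}M_\ell=\beta^{\kappa'}$. For large $\beta$, the ratio of each $M_\ell$ to its value at $\omega=0$ depends only on $\omega$, because that relative order is fixed. Lemma~\ref{lem:split} shows that each $J_\ell$ with $\ell\ge1$ tends to a positive function of $\omega$ alone.

For $J_0$, let $q'\ge r$ be the number of zero exponents of $L_1$, and apply \eqref{eq:block} to $U$ with $q=r$. The event $\|E\|_{\mathrm{op}}>1/2$ contributes less than every power of $\beta^{-1}$ to \eqref{eq:w}. On its complement, substitute
\begin{equation}\label{eq:subst}
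E=\tilde E\,\diag(\tilde\lambda_j^{1/2})_{j>q'},
\end{equation}
which has Jacobian $\prod_{j>q'}\tilde\lambda_j^{r/2}$. The argument of $\varphi$ then converges to a function of $(\omega,\tilde E,V_1)$. The law of \eqref{eq:gauss} converges to a nondegenerate Gaussian law determined by $(\omega,V_2)$, since $\beta\tilde\lambda_j\to\infty$ for every exponent less than one. The integrand is bounded by $Ce^{-c\|\tilde E\|^2}$, and the ratios $\tilde\lambda_j/\hat\lambda_j$ converge to functions of $\omega$. Thus $J_0$ also tends to a positive function of $\omega$ alone.

We have shown that $\beta^{-\kappa'}\pi_\beta\to\mathbf{1}_{\mathcal{G}}(\vartheta)\,\psi(\omega)$ almost everywhere, for a nonzero function $\psi$. By dominated convergence, the posterior law of $(\vartheta,\omega)$ converges in total variation to a product measure, under which $\vartheta$ is uniform on $\mathcal{G}$. The total mass is asymptotic to $C\beta^{\kappa'}(\log\beta)^D$. Multiplying by the likelihood normalization $\beta^{-pn_d/2}$ gives \eqref{eq:evidence}.

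It remains to identify the uniform law. If a Hermitian matrix with distinct eigenvalues is conjugated by a Haar unitary, the spectra of its nested principal blocks are uniform on the associated Gelfand--Tsetlin polytope \cite{baryshnikov}, \cite[Cor.~3.2]{olshanski}. Take $a$ eigenvalues in $[1-\epsilon,1]$ and $k-a$ in $[0,\epsilon]$. The fiber volume over the $D$ free entries is constant when they interlace and lie in $(\epsilon,1-\epsilon)$, and is no larger elsewhere. Letting $\epsilon\to0$ shows that the block spectra of $\Pi$ are uniform on $\mathcal{G}$. This proves Theorem~\ref{thm} for the matrices $L_\ell$.

\subsection{Coupling the kernels to the scale matrices}

Transposing \eqref{eq:model} reverses the layers and preserves $h$, $k$, and $a$. The exponents of the $K_\ell$ therefore converge to the stated limit for some projection $\Pi'$ with the same law as $\Pi$. Consider any subsequential joint limit. It suffices to show that $\Pi'[S_\ell^-]$ and $\Pi[S_\ell^-]$ have the same spectrum for $\ell=\ell_j$ with $0<j<k$.

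Let $\mathcal N(t)$ and $\mathcal N'(t)$ count the eigenvalues above $t$ of $\Pi[S_\ell^+]$ and $\Pi'[S_\ell^-]$. For almost every $t,t'\in(0,1)$, the numbers of limiting exponents of $L_\ell$ below $t$ and of $K_\ell$ below $t'$ are
\begin{equation}
R=h-\sum_{i\ge\ell}\delta_i-\mathcal N(t),\quad R'=h-\sum_{i\le\ell}\delta_i-\mathcal N'(t').
\end{equation}
Their sum is $\nu_\ell+r+a-\mathcal N(t)-\mathcal N'(t')$.

Subspaces of $\mathbb{R}^{\nu_\ell}$ of dimensions $R$ and $R'$ meet in dimension at least $R+R'-\nu_\ell$. By the minimax principle, $P$ has at least this many squared singular values exceeding $\beta^{-t-t'}$. However, the evidence decays only polynomially, so $\|P-\bar Y\|^2\le\beta^{-1}(\log\beta)^2$ with posterior probability tending to one. As $\rank\bar Y=r$, we must have $R+R'\le\nu_\ell+r$ whenever $t+t'<1$. Thus, almost surely,
\begin{equation}\label{eq:sylv}
\mathcal N(t)+\mathcal N'(1-t)\ge a\quad\text{for almost every }t .
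\end{equation}
The integral over $t$ of the left side is $\tr\Pi[S_\ell^+]+\tr\Pi'[S_\ell^-]$, which has mean $a(k-j)/k+aj/k=a$. Equality therefore holds in \eqref{eq:sylv}.

The same equality holds with $\Pi$ in place of $\Pi'$. Indeed, write $\Pi=VV^*$ for a $k\times a$ isometry $V$, and split its rows into blocks $V_\pm$ indexed by $S_\ell^\pm$. Then $V_-^*V_-+V_+^*V_+=I_a$, and $V_\pm^*V_\pm$ has the same nonzero spectrum as $\Pi[S_\ell^\pm]$. The two spectra agree, which completes the proof of Theorem~\ref{thm}.

\subsection{Proofs of the corollaries}

We return to the original normalization. Let $u_j$ be the eigenvectors of $L$, and put $H_j=G+(\beta\lambda_j)^{-1}I$. In this basis, the formulas of \cite{zvp} say that the density of $\rho$ relative to the prior is proportional to $e^{-\mathcal{E}/2}\prod_j\det(\lambda_jH_j)^{-1/2}$, where
\begin{equation}
\mathcal{E}=\sum_j\lambda_j^{-1}(Yu_j)^\top H_j^{-1}Yu_j .
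\end{equation}
They also give $\langle K\rangle=G+n_1^{-1}\E_\rho\Delta_L$, where
\begin{equation}\label{eq:Delta}
\Delta_L=\sum_jGH_j^{-1}\Big[\frac{Yu_j(Yu_j)^\top}{\lambda_j}-H_j\Big]H_j^{-1}G .
\end{equation}

\emph{Corollary~\ref{cor:scale}.} We have $R_1^{\mathcal I}=r+\delta_0+\mathbf{1}_{\{\ell_0=0,\ 1\in\mathcal I\}}$, whose minimum is $r_*$. If $\ell_0>0$ or $a=0$, there is no random exponent. Otherwise, the only eigenvalue of $\Pi[\{2,\ldots,k\}]$ in $(0,1)$ is $1-\Pi_{11}$, which is $\mathrm{Beta}(k-a,a)$ distributed.

By convexity, the integers satisfying \eqref{eq:h} form an interval, which contains $\min_\ell\nu_\ell$. Testing the value $p+n_d-r$ gives the first criterion. Testing $p+1$ shows that \eqref{eq:learn} is equivalent to $r_*=r$.

Retain $(\tilde E,V_1,V_2)$ in the preceding calculation. The joint density converges pointwise and its mass converges, so Scheff\'e's lemma applies. By \eqref{eq:subst}, for $j>r_*$ the vector $Yu_j/\sqrt{\lambda_j}$ converges in law, jointly with $\xi$. Given $\xi$, its limit is Gaussian on the column space of $Y$, with density proportional to $\exp(-y^\top H_j^{-1}y/2)$ and $H_j=G+\xi_j^{-1}I$. In particular, $Yu_j\to0$.

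Given $L$, the variable $v^\top f(\hat x)$ is Gaussian. With $g_x=X\hat x/n_0$, its mean is $\sum_j(u_j^\top v)\,g_x^\top H_j^{-1}Yu_j$, which tends to $g_x^\top G^{-1}Yv=0$. Its variance is
\[
\sum_j(u_j^\top v)^2\lambda_j\big(\|\hat x\|^2/n_0-g_x^\top H_j^{-1}g_x\big),
\]
which is comparable to $v^\top Lv$ because $\hat x$ is outside the span of the inputs. If $r_*=r$, the span of the collapsing eigenvectors tends to $\ker Y$, so $v^\top Lv\to0$. If $r_*>r$, the compression of $L$ to $\ker Y$ has norm at least $\lambda_{r+1}$, and its law is rotationally invariant. Then $v^\top Lv$ stays away from zero in probability.

\emph{Corollary~\ref{cor:kernel}.} For $j\le r_*$ we have $H_j\to G$. Since $N^\top Y=0$, the $j$th term of $N^\top\Delta_LN$ tends to $-G_N$. For $j>r_*$, let the columns of $Y_0$ be a basis of the column space of $Y$. The limiting Gaussian vector above has covariance $Y_0(Y_0^\top H_j^{-1}Y_0)^{-1}Y_0^\top$. For any $H\succ0$,
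\begin{multline}
H^{-1}Y_0(Y_0^\top H^{-1}Y_0)^{-1}Y_0^\top H^{-1}-H^{-1}\\=-N(N^\top HN)^{-1}N^\top,
\end{multline}
as one checks by multiplying on the right by $Y_0$ and by $HN$. Substituting in \eqref{eq:Delta} gives \eqref{eq:kernel}, provided that $\Delta_L$ is uniformly integrable.

To see that it is, note that $\|\Delta_L\|\le C(1+\mathcal{E})$. Moreover, $\E_\rho e^{\mathcal{E}/4}$ is the ratio of the evidences for $Y/\sqrt2$ and $Y$, which is bounded by \eqref{eq:evidence}.

Finally, suppose that $r<n_d$ and that no $\xi_j$ is finite. Then $R_1^{\mathcal I}=n_d$ for some $\mathcal I$. In the notation of Lemma~\ref{lem:ip}, $p+n_d-r=c_0\le h+1$, and $n_\ell=c_\ell\ge h$ for every hidden layer. Hence $p\le n_\ell$ for every hidden layer.

\emph{Corollary~\ref{cor:square}.} Given their singular values, the $W_\ell$ are a priori independent and invariant under left and right rotations. Any square matrix with this invariance has the same law as its transpose. Transposing a product of two such matrices shows that their order does not affect its law. The likelihood depends only on $W_d\cdots W_1$, so the spectra of the layers are exchangeable under the posterior.

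Theorem~\ref{thm} gives the stated form for $W_dW_d^\top=L_{d-1}$, and hence for every layer. For $\ell\ge2$, the identity $\det(W_\ell)^2=\det L_{\ell-1}/\det L_\ell$ identifies the random exponent as $\Pi_{\ell\ell}$. For $\ell=1$, it is read from $K_1$.

\begin{thebibliography}{99}
\bibitem{aitchison} L. Aitchison, ``Why bigger is not always better: on finite and infinite neural networks,'' in \emph{Proc. ICML}, 2020.
\bibitem{li} Q. Li and H. Sompolinsky, ``Statistical mechanics of deep linear neural networks: The backpropagating kernel renormalization,'' \emph{Phys. Rev. X}, vol. 11, 031059, 2021.
\bibitem{zvp} J. A. Zavatone-Veth and C. Pehlevan, ``Depth induces scale-averaging in overparameterized linear Bayesian neural networks,'' in \emph{Asilomar Conf. Signals, Systems, and Computers}, 2021.
\bibitem{hanin} B. Hanin and A. Zlokapa, ``Bayesian interpolation with deep linear networks,'' \emph{Proc. Natl. Acad. Sci.}, vol. 120, e2301345120, 2023.
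\bibitem{bassetti} F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore, and P. Rotondo, ``Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers,'' \emph{J. Mach. Learn. Res.}, vol. 26, 2025.
\bibitem{collins} B. Collins, ``Product of random projections, Jacobi ensembles and universality problems arising from free probability,'' \emph{Probab. Theory Relat. Fields}, vol. 133, 2005.
\bibitem{aoyagi} M. Aoyagi, ``Consideration on the learning efficiency of multiple-layered neural networks with linear units,'' \emph{Neural Networks}, vol. 172, 2024.
\bibitem{watanabe} S. Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem{aw} M. Aoyagi and S. Watanabe, ``Stochastic complexities of reduced rank regression in Bayesian estimation,'' \emph{Neural Networks}, vol. 18, 2005.
\bibitem{lr} S. Pepin Lehalleur and R. Rim\'anyi, ``Geometry of the fibers of the multiplication map of deep linear neural networks,'' arXiv:2411.19920, 2024.
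\bibitem{tian} J. Tian, ``Small-ball asymptotics of Gaussian matrix products: Open Fermi shells and the Grassmannian,'' arXiv:2611.22414, 2026.
\bibitem{bj} S. Boucksom and M. Jonsson, ``Tropical and non-Archimedean limits of degenerating families of volume forms,'' \emph{J. \'Ec. polytech. Math.}, vol. 4, 2017.
\bibitem{gs} P. Graczyk and P. Sawyer, ``Sharp estimates for $W$-invariant Dunkl and heat kernels in the $A_n$ case,'' \emph{Bull. Sci. Math.}, vol. 186, 2023.
\bibitem{eaton} M. L. Eaton, \emph{Group Invariance Applications in Statistics}. Institute of Mathematical Statistics, 1989, ch. 7.
\bibitem{baryshnikov} Yu. Baryshnikov, ``GUEs and queues,'' \emph{Probab. Theory Relat. Fields}, vol. 119, 2001.
\bibitem{olshanski} G. Olshanski, ``Projections of orbital measures, Gelfand--Tsetlin polytopes, and splines,'' arXiv:1302.7116, 2013.
\end{thebibliography}

\end{document}
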